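# The Value of Covariate Knowledge in Rollout Designs for Causal Inference under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Rollout experiments can estimate the total treatment effect without observing the interference network. Under interactions of order $\beta$, however, their guarantees require treating more than $n^{1-1/(2\beta-1)}$ of the $n$ individuals. Concentrating treatment in clusters lowers the variance, but the known estimator is then biased by cut edges. We determine what can be achieved when the edges are random and the experimenter knows only how often each covariate group links to each other group. For every such mixing matrix, we find the minimax mean squared error up to constant factors and attain it with a weighted two-stage rollout. Adaptive rollouts gain at most a logarithmic factor. The risk is not governed by the cut. Clusters that retain any fixed share of their edges are as good as isolated clusters, and a network with every edge cut can be polynomially easier than one with none cut. Under inverse-distance linking, polylogarithmically many treated individuals suffice. When individuals have many weakly homophilous features, we find the exact exponent of the smallest sufficient budget.

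## 1 Introduction

When one person's treatment affects another person's outcome, a small experiment need not resemble a full launch. The *total treatment effect* (TTE) compares treating everyone with treating no one, but an experiment may be allowed to treat only a fraction $p$ of the population. Staggered rollouts bridge this gap by extrapolation. If interactions have order at most $\beta$, the expected outcome is a polynomial in the treated fraction, and it can be fitted without observing any edge (Cortez et al., 2022). The resulting variance bound has order $1/(np^{2\beta-1})$. For $\beta=3$, it vanishes only when many more than $n^{4/5}$ individuals are treated.

Cortez-Rodriguez, Eichhorn and Yu (2025), hereafter CEY, shorten the extrapolation by spending the budget inside a few clusters. Their estimator undercounts interactions that span clusters, so it favors clusterings with a small cut. Its variance favors clusters that resemble one another, and homophily sets these goals against each other. CEY also build clusters from covariates alone, which is the natural option when the network is unobserved. In their experiments, such clusters cut many edges and leave substantial bias.

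This leaves open how much covariate knowledge is worth to the best possible experiment, and whether the conflict between cut and balance is inherent. We answer both questions in a model where covariate knowledge has an exact meaning. Neighbors are drawn at random, and the experimenter knows the probability that a neighbor of someone in one group belongs to any other group. Individual responses are arbitrary, but they are fixed before the neighbors are drawn. This assumption is stronger than the fixed-network model of CEY, and it is what allows a few uncut interactions to represent the rest.

**Related Work.** The closest work is CEY, together with Cortez et al. (2022). We use their two-stage structure and interpolation coefficients. They analyze particular estimators and do not prove minimax lower bounds.

When the network is observed, Eichhorn et al. (2024) combine clustering with low-order models. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theories over designs and estimators, and the latter allow treatment budgets. Fatemi and Zheleva (2020), Viviano et al. (2023) and Thiyageswaran et al. (2026) trade interference bias against balance or variance for a given estimator. Eckles et al. (2017) relate bias to the share of uncut influence in linear models. Leung (2022) studies spatial designs in which distant individuals have little total influence.

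Random networks are used by Li and Wager (2022), and by Reeves et al. (2024) for model-based design with partial network data. To our knowledge, the minimax risk of a rollout has not previously been determined as a function of the mixing matrix.

Several of our tools are classical. The duality argument follows the theory of near-minimax linear estimation (Donoho, 1994; Juditsky and Nemirovski, 2018). We use the van Trees method (Gill and Levit, 1995) and the matrix supermartingale method of Tropp (2011, 2012). The entropy calculations in Theorem 4 follow work on hypercontractivity (Ahlswede and Gács, 1976; Yu et al., 2024).

**Contributions.**

- We characterize the minimax risk up to constants for every mixing matrix, allowing unequal cluster sizes. A design with $\beta+1$ measurements attains it. Adaptivity improves it by at most a logarithmic factor (Theorem 1).
- We give a simpler criterion for the budget needed for consistent estimation. It covers adaptive designs with no logarithmic loss (Theorem 2).
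- We show that a fixed share of cut edges costs only a constant factor, and that perfect separation can make estimation polynomially harder (Corollaries 1 and 2).
- We find the rate when links decay with distance (Theorem 3), and a sharp budget exponent when individuals have many features (Theorem 4).

## 2 Preliminaries

Covariates partition the population $[n]$ into a set $\Pi$ of $n_c$ clusters. Cluster $x$ has $m_x$ members and mass $\mu_x=m_x/n$, and $x(i)$ denotes the cluster of individual $i$. Fix integers $d\ge\beta\ge1$, and suppose that every $m_x\ge d+1$. The experimenter knows a row-stochastic *mixing matrix* $W$ indexed by $\Pi$, but observes no edges.

**Assumption 1 (Random Neighborhoods):** Each individual $i$ has in-neighbors $J_{i0}=i,J_{i1},\dots,J_{id}$, drawn independently across $i$. The clusters of $J_{i1},\dots,J_{id}$ are i.i.d. draws from row $x(i)$ of $W$. Given these clusters, the neighbors are uniform subject to $J_{i0},\dots,J_{id}$ being distinct.

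**Assumption 2 ($\beta$-Order Interactions):** For $\mathbf z\in\{0,1\}^n$,
$$
Y_i(\mathbf z)=\sum_{S\subseteq\{0,\dots,d\},\ |S|\le\beta}c_{i,S}\prod_{a\in S}z_{J_{ia}},
\qquad \sum_S|c_{i,S}|\le1 .
$$
The unknown coefficients are fixed before the neighbors are drawn.

The coefficients may have either sign and may vary arbitrarily between individuals and clusters. Zero coefficients allow smaller degrees.

**Assumption 3 (Bounded Expected Out-Degree):** For a constant $\kappa\ge1$, we have $\sum_x\mu_xW_{xy}\le\kappa\mu_y$ for every $y$.

The estimand is
$$
\mathrm{TTE}=\frac1n\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big)=\frac1n\sum_i\sum_{S\ne\varnothing}c_{i,S}.
$$

A *rollout with budget* $p\in(0,\frac12]$ is a random sequence $\mathbf 0=\mathbf z^0\le\mathbf z^1\le\cdots$, of any finite length, that never treats more than $pn$ individuals. Every $Y_i(\mathbf z^t)$ is observed. A *non-adaptive* rollout is drawn before any outcome is seen. An *adaptive* rollout may choose each step using all earlier outcomes. Define
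$$
\mathcal R(p)=\inf\ \sup_{c}\ \mathbb E\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)^2 .
$$
The infimum is over all non-adaptive rollouts and all estimators, and the expectation is over the design and the network. The same infimum over adaptive rollouts is $\mathcal R_{\rm ad}(p)\le\mathcal R(p)$.

Throughout, we write
$$
k=2\beta-1 .
$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$ and $\kappa$ unless stated otherwise.

## 3 Weighted Two-Stage Rollout Designs

We let the effective treatment budget vary across clusters. The feasible choices form the set
$$
\mathcal Q_p=\{q\in[0,1]^\Pi:\langle\mu,q\rangle\le p\}.
$$
Under $q$, a neighbor of someone in cluster $x$ is treated with probability $r=(Wq)_x$. Interactions of order $\beta$ then move the cluster's total outcome by about $m_xr^\beta$, while first-order effects contribute variance of about $m_xr$. The squared signal-to-noise ratio suggests defining the *information*
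$$
\iota_x(q)=m_x(Wq)_x^{\,k},\qquad \iota(V;q)=\sum_{x\in V}\iota_x(q)\quad\text{for }V\subseteq\Pi .
$$

**Definition 1 (Weighted Two-Stage Rollout Design).** Let $\mathcal D$ be a finitely supported distribution on pairs $(q,\nu)\in\mathcal Q_p\times\mathbb R^\Pi$ such that $\nu_x=0$ whenever $\iota_x(q)=0$.

**Stage 1:** Draw $(q,\nu)\sim\mathcal D$ and compute
$$
\tilde q=\frac14\sum_{j\ge0}(2\kappa)^{-j}W^jq,\qquad r=W\tilde q .
$$

**Stage 2:** Draw i.i.d. $U_i\sim\mathrm{Unif}(0,1)$, and set $z_i^t=\mathbb I(U_i<t\tilde q_{x(i)}/\beta)$ for $t=0,\dots,\beta$. If this schedule would exceed the budget, cancel it and report $0$.

The vector $q$ determines where treatment goes, and $\nu$ determines whose outcomes are used. The smoothing in Stage 1 is a personalized PageRank series. It ensures that individuals are not much less likely to be treated than their neighbors.

**Example 1 (Uniform Design).** Take $q\equiv p$ and $\nu=\mu$.

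**Example 2 (Repeated Design).** Draw $K$ i.i.d. pairs $(q^j,\nu^j)$ with $q^j\in\mathcal Q_{p/K}$. Use $q=\max_jq^j$ and $\nu=\frac1K\sum_j\nu^j$.

Our estimator extrapolates separately in each cluster, starting from the probability $r_x$ that a neighbor is treated:
$$
\widehat{\mathrm{TTE}}=\sum_{x:\,\nu_x\ne0}\frac{\nu_x}{m_x}\sum_{i\in x}\hat\tau_i,
\qquad
\hat\tau_i=\sum_{t=1}^\beta h_{t,r_x}\,g_i^t\,\big(Y_i(\mathbf z^t)-Y_i(\mathbf 0)\big).
\tag{1}
$$
Here, for $i\in x$,
$$
h_{t,r}=\prod_{\substack{0\le s\le\beta\\ s\ne t}}\frac{\beta/r-s}{t-s},
\qquad
g_i^t=z_i^t\,\frac{r_x}{\tilde q_x}+(1-z_i^t)\,\frac{1-tr_x/\beta}{1-t\tilde q_x/\beta}.
$$
The factor $g_i^t$ reweights an individual's own treatment so that it behaves like the treatment of one more neighbor.

## 4 Theoretical Results

With the convention $0/0=0$, define
$$
\Psi(\mathcal D)=\sup_{\theta\in[-1,1]^\Pi}\mathbb E\langle\nu-\mu,\theta\rangle^2+\mathbb E\sum_x\frac{\nu_x^2}{\iota_x(q)},
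\qquad
\Psi^*(p)=\inf_{\mathcal D}\Psi(\mathcal D).
\tag{2}
$$

**Theorem 1.** *Under Assumptions 1–3, estimator (1) has worst-case mean squared error $\lesssim\Psi(\mathcal D)$. Moreover, for every mixing matrix and every $p\in(0,\frac12]$,*
$$
\mathcal R(p)\asymp\Psi^*(p)
\qquad\text{and}\qquad
\mathcal R_{\rm ad}(p)\gtrsim\frac{\Psi^*(p)}{\log(2n_c)} .
$$

All proofs are in Appendix A. The first term of (2) measures how poorly the weighted clusters represent the population. The second is the cost of extrapolation, which is small when the neighbors of those clusters are likely to be treated. Theorem 1 shows that no estimator escapes this trade-off. A tension of the kind observed by CEY is therefore inherent, but the quantity that competes with balance is the information $\iota_x$.

The budget needed for consistency has a simpler description. For $\varepsilon\in(0,1]$, let
$$
\Lambda(p,\varepsilon)=\min_{V\subseteq\Pi:\ \mu(V)\ge\varepsilon}\ \max_{q\in\mathcal Q_p}\ \iota(V;q).
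$$

**Theorem 2.** *For every integer $K\ge1$ with $Kp\le\frac12$,*
$$
\mathcal R_{\rm ad}(p)\gtrsim\frac{\varepsilon^2}{1+\Lambda(p,\varepsilon)}
\qquad\text{and}\qquad
\mathcal R(Kp)\lesssim\varepsilon^2+\frac1K+\frac1{\Lambda(p,\varepsilon)} .
$$

Thus consistency along a sequence of populations requires $\Lambda(p,\varepsilon)\to\infty$ for every fixed $\varepsilon$. This condition is also sufficient once the budget is enlarged by any diverging factor.

### 4.1 The Equal-Cluster Setting

Suppose that every cluster has size $m$, and put $K_0=pn/m^{1-1/k}$.

**Corollary 1.** *For every mixing matrix, $\mathcal R_{\rm ad}(p)\gtrsim(1+K_0+np^k)^{-1}$. If $W_{xx}\ge\rho\ge m^{-1/k}$ for all $x$, then*
$$
\mathcal R(p)\lesssim\frac1{1+\rho K_0+np^k}.
$$
*For such $\rho$ and $W_{xy}=\rho\,\mathbb I(x=y)+(1-\rho)/n_c$, this is the exact order of both $\mathcal R(p)$ and $\mathcal R_{\rm ad}(p)$.*

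Large clusters that lose $90\%$ of their edges therefore give the same rate as isolated clusters. The penalty has order at most $1/\rho$, with an exponent that does not grow with $\beta$. When the middle term dominates, an optimal first stage selects about $\rho K_0$ clusters and gives each the effective budget $m^{-1/k}/\rho$. By comparison, the CEY estimator misses at least half of every interaction that spans clusters once its effective budget reaches $2p$.

The cut can even rank two networks in the wrong order.

**Corollary 2.** *Let $\ell\le m^{1/k}$ and $\ell\le K_0\le n_c/\ell^{1/k}$.*

1. *Suppose that $W$ is the random walk on a simple $\ell$-regular graph on $\Pi$, and that all eigenvalues other than the top one have absolute value at most $2/\sqrt\ell$. Then $\mathcal R(p)\asymp\mathcal R_{\rm ad}(p)\asymp1/K_0$.*
2. *Suppose that $\Pi$ is divided into blocks of $\ell$ clusters, and that each row of $W$ is uniform on its own block. Then $\mathcal R(p)\asymp\mathcal R_{\rm ad}(p)\asymp\ell^{1-1/k}/K_0$.*

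In both cases, each neighbor comes from $\ell$ known clusters. In the first case, $\Pi$ cuts every edge other than self-loops. In the second, the blocks cut none. Yet the first problem is easier by a factor $\ell^{1-1/k}$. Treating one cluster gives information about $\ell$ clusters in either case, and expansion makes those clusters representative of the population.

### 4.2 The Distance-Decay Setting

Place clusters of a fixed size $m$ on a cycle, and let $W_{xy}\propto(1+|x-y|)^{-\gamma}$, where $|x-y|$ is cyclic distance. The case $\gamma=1$ is the small-world law of Kleinberg (2000). It is the one-dimensional form of the rank-based friendship law reported by Liben-Nowell et al. (2005).

**Theorem 3.** *Let $\beta\ge2$ and $\gamma\ge0$, with $\gamma\ne1/k$. For large $n$, with constants that also depend on $m$ and $\gamma$,*
$$
\mathcal R(p)\asymp\mathcal R_{\rm ad}(p)\asymp\frac1{1+pn/b+np^k},
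\qquad
b=\begin{cases}
n^{1-1/k}&\gamma<1/k,\\[2pt]
n^{1-1/(1+k(1-\gamma))}&1/k<\gamma<1,\\[2pt]
(\log n/\log\log n)^k&\gamma=1,\\[2pt]
1&\gamma>1 .
\end{cases}
$$
*In particular, consistent estimation is possible if and only if $pn/b\to\infty$.*

Locations do not improve the rate when $\gamma<1/k$. For $\gamma>1/k$, they reduce the required number of treated individuals by a polynomial factor. At $\gamma=1$, that number is polylogarithmic. This holds even though each arc used by the design retains only a vanishing share of its edges.

### 4.3 The Many-Feature Setting

Let each individual have $L$ features from a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. The clusters are the profiles in $\mathcal X^L$. Let $\Gamma$ be a strictly positive stochastic matrix on $\mathcal X$ with stationary law $P$. Suppose that
$$
W=\Gamma^{\otimes L},\qquad \tfrac12\le\frac{\mu_x}{P^{\otimes L}(x)}\le2,\qquad \frac{\log n}{L}\to R<\infty\quad\text{as }L\to\infty .
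$$
Assumption 3 then holds with $\kappa=4$.

Consider laws $Q$ of triples $(U,X,Y)$, where $U$ has finite support and $X,Y\in\mathcal X$. Write
$$
\mathsf D_X=\mathbb E\,\mathrm{KL}(Q_{X|U}\|P),\qquad
\mathsf D_Y=\mathbb E\,\mathrm{KL}(Q_{Y|U}\|P),\qquad
\mathsf D_{Y|X}=\mathbb E\,\mathrm{KL}(Q_{Y|X,U}\|\Gamma_{X\cdot}).
$$
Define
$$
\alpha^*=\sup\big\{t+\mathsf D_Y:\ t\ge0,\ Q_X=P,\ \mathsf D_X+k(t+\mathsf D_{Y|X})\le R\big\}.
\tag{3}
$$

**Theorem 4.** *Let $p=e^{-\alpha L}$ with $\alpha>0$. If $\alpha<\alpha^*$, then $\mathcal R(p)\to0$. If $\alpha>\alpha^*$, then $\liminf\mathcal R_{\rm ad}(p)>0$.*

*Let $\mathsf I$ be the mutual information between $X\sim P$ and $Y\sim\Gamma_{X\cdot}$. If $\mathsf I=0$, then $\alpha^*=R/k$. If $\mathsf I>0$ and $\beta\ge2$, then $\alpha^*>R/k$. For every $\beta$, we have $\alpha^*\ge\mathsf I$.*

The critical budget is $n^{-\alpha^*/R+o(1)}$. Without informative features, its exponent is $1/k$, which vanishes as $\beta$ grows. Any fixed amount of homophily per feature gives a polynomial saving for $\beta\ge2$, and keeps the exponent above $\mathsf I/R$. The cut does not reveal this saving. In this model, every union of clusters of vanishing mass has almost all of its edges to neighbors cut (Ahlswede and Gács, 1976).

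**Remark 1.** The designs used in Theorems 2–4 and both corollaries have $\|\nu\|_1\le1$, and they need $W$ only approximately. Suppose they are computed from a stochastic matrix $\hat W$ with $e^{-\eta}W\le\hat W\le e^{\eta}W$ entrywise, where $\eta\le1$, and with $e\kappa$ in place of $\kappa$. In (5) below, a term involving $s$ neighbors then gains a factor $(r_x/\hat r_x)^s=1+O(\eta)$. The variance bounds change only by constants. The risk bounds therefore hold with an additional $O(\eta^2)$.

As in CEY, outcomes here are static and measured without noise. Our constants grow exponentially with $\beta$. We make no claim when the strength of an interaction depends on the clusters of the realized neighbors. We also leave open whether (2) can be minimized efficiently for general $W$, and whether the logarithm in Theorem 1 can be removed.

## A Proofs

### Theorem 1: Upper Bound

Since $W$ is stochastic and $\langle\mu,W^jq\rangle\le\kappa^jp$, the series in Definition 1 gives
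$$
\tilde q\le\tfrac12,\qquad \langle\mu,\tilde q\rangle\le\tfrac p2,\qquad
\tfrac14Wq\le r=2\kappa\big(\tilde q-\tfrac q4\big)\le2\kappa\tilde q .
\tag{4}
$$
In particular, $r\le\frac12$ and $0\le g_i^t\le2\kappa$. We condition on $(q,\nu)$ and, for now, ignore the cancellation rule.

*Mean.* Fix $i\in x$ with $\nu_x\ne0$. The individuals $J_{i0},\dots,J_{id}$ are distinct, so their treatments are independent given the network. Also, $\mathbb Eg_i^t=1$ and $\mathbb E[g_i^tz_i^t]=tr_x/\beta$. Averaging over the i.i.d. clusters of the neighbors gives
$$
\mathbb E\Big[g_i^t\prod_{a\in S}z^t_{J_{ia}}\Big]=(tr_x/\beta)^{|S|}.
\tag{5}
$$
Lagrange interpolation gives $\sum_{t\ge1}h_{t,r}(tr/\beta)^s=1$ for $1\le s\le\beta$. Hence $\mathbb E\hat\tau_i=\sum_{S\ne\varnothing}c_{i,S}$. If $\theta_x\in[-1,1]$ is the average effect in cluster $x$, the conditional bias is therefore $\langle\nu-\mu,\theta\rangle$.

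*Variance.* The conditional variance is convex in the coefficients, which range over a product of $\ell_1$ balls. It suffices to bound it at extreme points, where $Y_i=\pm\prod_{a\in S_i}z_{J_{ia}}$. If $S_i=\varnothing$, then $\hat\tau_i=0$. Otherwise, (5) and $g_i^t\le2\kappa$ give $\mathbb E(g_i^tY_i(\mathbf z^t))^2\le2\kappa r_x$. Moreover,
$$
\sum_t|h_{t,r}|\le\Big(\frac\beta r\Big)^\beta\sum_{t=0}^{\beta}\frac1{t!(\beta-t)!}\le\Big(\frac6r\Big)^\beta .
$$
Minkowski's inequality yields $\mathbb E\hat\tau_i^2\le2\kappa\,36^\beta r_x^{-k}$.

Put $G_i=\nu_x\hat\tau_i/m_x$ and $B_i=\{i\}\cup\{J_{ia}:a\in S_i\}$. Given $\mathbf U=(U_j)_j$, the $G_i$ are independent. Thus
$$
\mathbb E\operatorname{Var}\Big(\sum_iG_i\,\Big|\,\mathbf U\Big)\le\sum_i\mathbb EG_i^2 .
$$

For a fixed network, let $G_i=\sum_TG_{i,T}$ be the orthogonal Hoeffding decomposition in the independent variables $U_j$. The component $G_{i,T}$ vanishes unless $T\subseteq B_i$. Averaging over the network commutes with this decomposition, so Cauchy–Schwarz gives
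$$
\operatorname{Var}\,\mathbb E\Big[\sum_iG_i\,\Big|\,\mathbf U\Big]
\le\sum_{T\ne\varnothing}\Big(\sum_i\Pr(T\subseteq B_i)\Big)\sum_i\mathbb EG_{i,T}^2 .
$$
For any individual $j$ in cluster $y$,
$$
\sum_i\Pr(j\in B_i)\le1+\beta\sum_x\frac{m_xW_{xy}}{m_y}\le1+\beta\kappa .
$$
Combining these bounds with (4), the conditional variance is at most
$$
(2+\beta\kappa)\sum_i\mathbb EG_i^2\ \lesssim\ \sum_x\frac{\nu_x^2}{\iota_x(q)} .
$$

*Cancellation.* By (4) and Chebyshev's inequality, cancellation has probability at most $\min\{1,2/(pn)\}$. Its squared error is at most $1$.

Now take $\theta\equiv1$ in (2) and put $s=\sum_x\nu_x$. Since $\iota(\Pi;q)\le\kappa pn$, Cauchy–Schwarz gives
$$
\Psi(\mathcal D)\ge\mathbb E\Big[(s-1)^2+\frac{s^2}{\kappa pn}\Big]\ge\frac1{1+\kappa pn}.
$$
Cancellation therefore adds at most $3\kappa\Psi(\mathcal D)$ to the risk. ∎

### A Hard Family of Outcomes

All of our lower bounds use one construction. Given $\theta\in[-1,1]^\Pi$, each $i\in x$ independently receives one of three equally likely outcome functions:

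- $Y_i=0$;
- $Y_i=\xi_iz_{J_{i1}}$, where $\xi_i$ is a uniform sign;
- $Y_i=\xi_i\prod_{a=1}^\beta z_{J_{ia}}$, where $\xi_i$ is a sign with mean $\theta_x$.

These choices are independent of the network. Given $\theta$, the TTE has mean $\tau(\theta)=\langle\mu,\theta\rangle/3$ and variance at most $1/n$.

Every procedure has worst-case risk at least $1/(2n)$. To see this, let $Y_i=\xi_iz_i$ with independent uniform signs, and note that at least $n/2$ signs remain unobserved.

Consequently, a procedure with worst-case risk $\mathcal E$ estimates $\tau(\theta)$ with Bayes risk at most $2\mathcal E+2/n\le6\mathcal E$, under any prior on $\theta$. It suffices to bound this Bayes risk from below.

By conditioning on its randomness, we may take the procedure to be deterministic. By giving it more observations, we may suppose that it treats $\lfloor pn\rfloor$ individuals one at a time. Let $A_t$ be the treated set after step $t$, and put $q^t_y=|A_t\cap y|/m_y$. Write $q\in\mathcal Q_p$ for the final vector.

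For a fixed treatment order and an individual $i\in x$, define
$$
\phi_t=\Pr(J_{i1}\in A_t),\qquad \psi_t=\Pr(J_{i1},\dots,J_{i\beta}\in A_t).
$$
Denote their increments by $\Delta\phi_t$ and $\Delta\psi_t$, and put $C_1=\beta^22^k\geq 2$.

**Lemma 1.** *For every treatment order and every $t$,*
$$
\sum_{s\le t}\frac{(\Delta\psi_s)^2}{\Delta\phi_s}\le C_1(Wq^t)_x^k .
$$

*Proof.* The event counted by $\Delta\psi_s$ requires one of the $\beta$ neighbors to be the individual treated at step $s$. Given that some neighbors lie in $A_s$, the next does so with probability at most $\phi_s$, because sampling within a cluster is without replacement. By exchangeability, $\Delta\psi_s\le\beta\phi_s^{\beta-1}\Delta\phi_s$.

The sum is therefore at most $\beta^2\phi_t^k$. Finally, $\phi_t\le2(Wq^t)_x$ because $|y\setminus\{i\}|\ge m_y/2$ for every cluster $y$. ∎

Each outcome starts at $0$ and jumps at most once. For a fixed order, it jumps to $\xi\in\{\pm1\}$ at step $t$ with probability
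$$
\tfrac16\big(\Delta\phi_t+(1+\xi\theta_x)\Delta\psi_t\big).
\tag{6}
$$
The probability of no jump does not depend on $\theta$.

Let $\omega$ be the complete record of outcomes. Even for an adaptive procedure, $\omega$ determines the treatment order, and its probability is the probability of that record under that fixed order. Hence
$$
\Pr\nolimits_\theta(\omega)=\Pr\nolimits_0(\omega)\prod_{i\text{ jumps}}\big(1+\xi_iw_i\theta_{x(i)}\big).
\tag{7}
$$
Here $w_i=\Delta\psi_t/(\Delta\phi_t+\Delta\psi_t)\in[0,1)$ is evaluated at the jump time of $i$. Define
$$
\hat\iota_x=\sum_{i\in x,\ i\text{ jumps}}w_i^2 .
$$

Reveal the outcomes one individual at a time within each step, conditioning throughout on $\theta$. For any fixed order, an outcome stays at zero with probability at least $\frac13$. Its conditional probability of jumping at step $t$ is therefore at most $\Delta\phi_t+\Delta\psi_t$. It follows that
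$$
\mathbb E\big[w_i^2\,\mathbb I(i\text{ jumps at step }t)\mid\text{past}\big]\le\frac{(\Delta\psi_t)^2}{\Delta\phi_t}.
\tag{8}
$$

### Theorem 1: Lower Bounds

We first find one correlation structure for the cluster effects that is hard for every allocation of the budget.

**Lemma 2.** *There are unit vectors $s_x\in\mathbb R^{n_c}$ with the following property. Put $\bar s=\sum_x\mu_xs_x$ and $H(q)=I+\sum_x\iota_x(q)s_xs_x^\top$. Then*
$$
\bar s^\top H(q)^{-1}\bar s\ge\Psi^*(p)\qquad\text{for all }q\in\mathcal Q_p .
$$

*Proof.* Let $\mathcal C$ be the compact convex set of positive semidefinite matrices with unit diagonal. It contains $\theta\theta^\top+\operatorname{diag}(1-\theta_x^2)$ for every $\theta\in[-1,1]^\Pi$. Therefore
$$
\Psi^*(p)\le\inf_{\mathcal D}\max_{\Sigma\in\mathcal C}\ \mathbb E\Big[(\nu-\mu)^\top\Sigma(\nu-\mu)+\sum_x\frac{\nu_x^2}{\iota_x(q)}\Big].
$$
This expression depends on $\mathcal D$ through finitely many moments, which range over a convex set. For a continuous function that is affine in each argument, on two convex sets of which one is compact, the infimum and maximum can be exchanged (Sion, 1958).

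Thus a single $\Sigma\in\mathcal C$ makes the bracket at least $\Psi^*(p)$ for every pair $(q,\nu)$. Write $\Sigma_{xy}=\langle s_x,s_y\rangle$ and apply the ridge regression identity
$$
\min_\nu\Big\{\Big\|\bar s-\sum_x\nu_xs_x\Big\|^2+\sum_x\frac{\nu_x^2}{\iota_x(q)}\Big\}=\bar s^\top H(q)^{-1}\bar s .\qquad∎
$$

In both arguments below, $\zeta\sim N(0,I_{n_c})$, the joint density of $(\zeta,\omega)$ is $f$, and $\hat\tau(\omega)$ is any estimator.

*Non-adaptive rollouts.* Use the prior $\theta_x=\sin\langle s_x,\zeta\rangle$. Here $q$ is fixed. Write $H=H(q)$ and $v=H^{-1}\bar s$.

By (6) and Lemma 1, the records in cluster $x$ have Fisher information at most $C_1\iota_x(q)$ about $\theta_x$. Given $\zeta$, the individual scores are independent and centered. Thus
$$
\mathbb E(\partial_v\log f)^2\le\|v\|^2+C_1\sum_x\iota_x(q)\langle s_x,v\rangle^2\le C_1\bar s^\top H^{-1}\bar s .
$$
Integration by parts gives
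$$
\mathbb E\big[(\hat\tau-\tau)\,\partial_v\log f\big]=\mathbb E\,\partial_v\tau=\tfrac13e^{-1/2}\,\bar s^\top H^{-1}\bar s .
$$
Cauchy–Schwarz and Lemma 2 now give $\mathbb E(\hat\tau-\tau)^2\ge\Psi^*(p)/(9eC_1)$.

*Adaptive rollouts.* Now $q$ depends on $\omega$, so we choose the direction of perturbation after seeing the data. Put $\lambda=\log(16n_c)$ and $\sigma^2=1/(32\lambda)$. Let $\theta_x$ be $\sigma\langle s_x,\zeta\rangle$, clipped to $[-\frac12,\frac12]$. The event
$$
E_1=\Big\{\max_x\sigma|\langle s_x,\zeta\rangle|\le\tfrac14\Big\}
$$
fails with probability at most $2n_ce^{-\lambda}=\frac18$.

We next compare $\hat\iota$ with $\iota$ in all directions at once. For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $X$, Tropp (2012, Corollary 3.3) gives
$$
\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp\big(A+\log\mathbb Ee^X\big).
$$
If $0\preceq X\preceq I$, then $\log\mathbb Ee^X\preceq\mathbb Ee^X-I\preceq2\,\mathbb EX$.

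Apply these facts conditionally to $X_{ti}=\mathbb I(i\text{ jumps at step }t)\,w_i^2s_{x(i)}s_{x(i)}^\top$. They show that
$$
\operatorname{tr}\exp\Big(\sum\big(X_{ti}-2\,\mathbb E[X_{ti}\mid\text{past}]\big)\Big)
$$
is a supermartingale starting at $n_c$. By Markov's inequality, (8) and Lemma 1, the event
$$
E_2=\Big\{\sum_x\hat\iota_xs_xs_x^\top\preceq2C_1\sum_x\iota_x(q)s_xs_x^\top+\lambda I\Big\}
$$
fails with probability at most $\frac1{16}$.

For each record, put $H=H(q)$ and
$$
v(\omega)=\frac{H^{-1}\bar s}{\sqrt{C_1\bar s^\top H^{-1}\bar s}}.
$$
Then $C_1v^\top Hv=1$ and $\|v\|\le1$. The linear function $\tau_0(\zeta)=\sigma\langle\bar s,\zeta\rangle/3$ equals $\tau$ on $E_1$. By Lemma 2, shifting $\zeta$ by $v$ increases $\tau_0$ by at least
$$
\delta_0=\frac\sigma3\sqrt{\Psi^*(p)/C_1}.
$$

Since $\sigma\le\frac14$, no clipping occurs at $\zeta\pm v$ on $E_1$. For $|a|,|b|\le\frac14$,
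$$
\frac{(1+a+b)(1+a-b)}{(1+a)^2}\ge1-\frac{16}9b^2\ge e^{-2b^2}.
$$
Apply this inequality to each factor in (7). On $E_1\cap E_2$, we obtain
$$
\frac{f(\zeta+v,\omega)f(\zeta-v,\omega)}{f(\zeta,\omega)^2}
\ge\exp\Big(-\|v\|^2-2\sigma^2\sum_x\hat\iota_x\langle s_x,v\rangle^2\Big)
\ge e^{-C_1v^\top Hv}=e^{-1}.
$$
Hence $f(\zeta+v,\omega)+f(\zeta-v,\omega)\ge2e^{-1/2}f(\zeta,\omega)\ge f(\zeta,\omega)$.

Let $G=E_1\cap E_2\cap\{|\hat\tau-\tau_0|<\delta_0/2\}$. The maps $(\zeta,\omega)\mapsto(\zeta\pm v(\omega),\omega)$ preserve Lebesgue measure times counting measure. The two images of $G$ are disjoint from each other and from $G$, as the value of $\tau_0-\hat\tau$ shows. Their total probability is at least $\Pr(G)$, so $\Pr(G)\le\frac12$.

It follows that
$$
\Pr\big(|\hat\tau-\tau|\ge\delta_0/2\big)\ge1-\tfrac12-\tfrac18-\tfrac1{16}>\tfrac14 .
$$
The Bayes risk is at least $\delta_0^2/16\gtrsim\Psi^*(p)/\log(2n_c)$. ∎

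### Theorem 2

The next lemma supplies all remaining lower bounds.

**Lemma 3.** *Let $V_1,\dots,V_M\subseteq\Pi$ be disjoint sets, each of mass at least $\varepsilon$. Suppose that, for every $q\in\mathcal Q_p$, at most $M/4$ of them have $\iota(V_j;q)>\Lambda$. Then*
$$
\mathcal R_{\rm ad}(p)\gtrsim\frac{M\varepsilon^2}{1+\Lambda}.
$$

*Proof.* Let $\delta^2=1/(24C_1(1+\Lambda))$. Set $\theta=\vartheta_j$ on $V_j$ and $\theta=0$ elsewhere, where the $\vartheta_j$ are independent and uniform on $\{-\delta,0,\delta\}$. By (7), they remain independent given $\omega$. The Bayes risk is therefore at least
$$
\frac{\varepsilon^2}9\sum_j\mathbb E\operatorname{Var}(\vartheta_j\mid\omega).
$$

Fix $j$. Let $\pi_-,\pi_0,\pi_+$ be the posterior probabilities of the three values, and write $\hat\iota=\sum_{x\in V_j}\hat\iota_x$. By (7),
$$
\frac{\max(\pi_+,\pi_-)}{\pi_0}\ge\prod_i(1-\delta^2w_i^2)^{1/2}\ge1-\delta^2\hat\iota ,
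$$
where the product is over jumps in $V_j$. With $F_j=\{\iota(V_j;q)\le\Lambda\}$, this gives
$$
\operatorname{Var}(\vartheta_j\mid\omega)\ge\frac{\delta^2}2\pi_0(1-\delta^2\hat\iota)_+
\ge\frac{\delta^2}2\Big(\pi_0-\mathbb I(F_j^c)-\delta^2\hat\iota\,\mathbb I(F_j)\Big).
$$

On $F_j$, every jump occurs at a step with $\iota(V_j;q^t)\le\Lambda$. This condition is known before the outcomes of step $t$ are revealed. Hence (8) and Lemma 1 give $\mathbb E[\hat\iota\,\mathbb I(F_j)]\le C_1\Lambda$.

Also, $\mathbb E\pi_0=\frac13$ and $\sum_j\mathbb I(F_j^c)\le M/4$. The expected posterior variances therefore sum to at least
$$
\frac{M\delta^2}2\Big(\frac13-\frac14-\frac1{24}\Big)=\frac{M\delta^2}{48}.\qquad∎
$$

*Proof of Theorem 2.* The lower bound is Lemma 3 with $M=1$.

For the upper bound, assume that $\Lambda=\Lambda(p,\varepsilon)>0$. Start with the residual vector $\mu$. While its support $V$ has $\mu(V)\ge\varepsilon$, choose $q\in\mathcal Q_p$ with $\iota(V;q)\ge\Lambda$, and set
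$$
\nu_x=\mathbb I(x\in V)\,\frac{\iota_x(q)}{\iota(V;q)}.
$$
Then $\nu$ is a probability vector and $\sum_x\nu_x^2/\iota_x(q)\le1/\Lambda$. Subtract from the residual the largest multiple of $\nu$ that keeps it nonnegative. The support shrinks at every step, so the process ends. The final residual has total mass less than $\varepsilon$.

Draw each recorded pair $(q,\nu)$ with probability equal to its multiple, and draw $(0,0)$ with the remaining probability. This random pair satisfies $\|\mathbb E\nu-\mu\|_1<\varepsilon$.

Combine $K$ independent copies as in Example 2, using total budget $Kp$. The first term of (2) is at most $\varepsilon^2+1/K$. The second is at most $1/\Lambda$, by Jensen's inequality and the monotonicity of $\iota_x$. Theorem 1 completes the proof. ∎

### Corollaries 1 and 2

The uniform design has $\Psi=1/(np^k)$, and reporting zero has risk at most $1$.

We also use one calculation for Example 2 with equal cluster sizes. Suppose that $\mathbb E\nu^j=\mu$, and that each $\nu^j$ is uniform on $s$ clusters on which $\iota_x(q^j)\ge\iota_0$. If $Ks\le n_c$, then $\mathbb E\|\nu\|_2^2\le1/n_c+1/(Ks)\le2/(Ks)$. Hence
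$$
\Psi(\mathcal D)\le\frac1K\sup_{\theta\in[-1,1]^\Pi}\operatorname{Var}\langle\nu^1,\theta\rangle+\frac2{Ks\,\iota_0},
\tag{9}
$$
and the supremum is at most $1$. Note also that
$$
np^k=n_c(K_0/n_c)^k .
\tag{10}
$$

*Proof of Corollary 1.* Suppose first that $1\le\rho K_0\le n_c$. Take $K=\lfloor\rho K_0\rfloor$. Each repetition chooses a uniform cluster, gives it effective budget $m^{-1/k}/\rho$, and puts all its weight there. The design is feasible. Applying (9) with $s=\iota_0=1$ gives $\Psi\le3/K$.

If $\rho K_0>n_c$, then (10) gives $np^k\ge K_0$. If $\rho K_0<1$, the middle term of the claimed denominator is negligible. In all cases, the best of this design, the uniform design and the zero estimate gives the upper bound.

For the lower bounds, form $M\le n_c$ disjoint groups of $\lfloor n_c/M\rfloor$ clusters. Each has mass at least $1/(2M)$.

For any $W$, we have $\sum_x(Wq)_x\le\kappa pn_c$. All but at most $M/4$ groups thus have $\sum_{x\in V}(Wq)_x\le4\kappa pn_c/M$, which implies $\iota(V;q)\le(4\kappa K_0/M)^k$. Lemma 3 gives
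$$
\mathcal R_{\rm ad}(p)\gtrsim\frac1{M+M(K_0/M)^k}.
$$
Take $M=\min(n_c,\lceil K_0\rceil)$ and use (10).

For the particular matrix in the statement, $(Wq)_x\le\rho q_x+p$. All but at most $M/4$ groups have $\sum_{x\in V}q_x\le4pn_c/M$, and hence
$$
\iota(V;q)\lesssim(\rho K_0/M)^k+np^k/M .
$$
Take $M=\min(n_c,\lceil\rho K_0\rceil)$ and apply Lemma 3 and (10) again. ∎

*Proof of Corollary 2.* The hypotheses and (10) give $\max(1,np^k)\le K_0/\ell^{1-1/k}$.

In the first case, Corollary 1 gives the lower bound. For the upper bound, take $K=\lfloor K_0/\ell\rfloor$. Each repetition chooses a uniform cluster $y$, gives it effective budget $\ell m^{-1/k}$, and uses the weights $\nu_x=W_{xy}$. The design is feasible, with $s=\ell$ and $\iota_0=1$. The eigenvalue condition gives $\operatorname{Var}\langle\nu^1,\theta\rangle\le4/\ell$. By (9), $\Psi\le6/(K\ell)\le12/K_0$.

In the second case, a block has the same information as an isolated cluster of size $\ell m$. The proof of Corollary 1 applies with blocks in place of clusters and $\rho=1$. This replaces $K_0$ by $K_0/\ell^{1-1/k}$. ∎

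### Theorem 3

The matrix is circulant, so $\kappa=1$ and Young's convolution inequality applies. Put $Z(s)=\sum_{j=1}^sj^{-\gamma}$. Then $W_{xy}\asymp(1+|x-y|)^{-\gamma}/Z(n_c)$.

Suppose that $\gamma<1/k$. A row of $W$ has $\ell_k$ norm $\lesssim n^{1/k-1}$. Young's inequality gives $\iota(\Pi;q)\lesssim np^k$ for all $q\in\mathcal Q_p$. Lemma 3 with $M=1$ then matches the better of the uniform design and the zero estimate. This proves the claim, because $pn/b=(np^k)^{1/k}\le1+np^k$.

Now let $\gamma>1/k$. Round $b$ up to an integer and put $\rho=Z(b)/Z(n_c)$. In each of the three remaining cases, the stated value of $b$ satisfies
$$
b\rho^k\asymp1 .
\tag{11}
$$

*Upper bound.* Suppose that $K=\lfloor pn_c/b\rfloor\ge1$. Each repetition chooses a uniformly placed arc of $b$ clusters. It sets $q=1$ on the arc and takes $\nu$ uniform on the arc. There, $(Wq)_x\gtrsim\rho$, so $\iota_x\gtrsim1/b$ by (11). Equation (9) gives $\Psi\lesssim1/K$. Combine this with the uniform design and the zero estimate.

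*Lower bound.* Divide the cycle into $M=\lceil pn_c/b\rceil$ arcs whose lengths differ by at most one. Fix $q\in\mathcal Q_p$. For an arc $V$, write $q=q'+q''$, where $q'$ is the restriction of $q$ to $V$ and its two adjacent arcs. By Markov's inequality, all but at most $M/4$ arcs satisfy both
$$
\|q'\|_1\le24b
\qquad\text{and}\qquad
\sum_{x\in V}(Wq)_x\le8pn_c/M .
$$

Fix such an arc. For $y$ in the support of $q''$, the entries $W_{xy}$ vary by at most a constant factor over $x\in V$. The second inequality therefore gives $(Wq'')_x\lesssim p$ on $V$.

To bound $Wq'$, split the kernel at distance $b$. The near part has $\ell_1$ norm $\lesssim\rho$. Since $\gamma k>1$, the far part has $\ell_k$ norm $\lesssim b^{1/k-\gamma}/Z(n_c)$. Young's inequality gives
$$
\|Wq'\|_k\lesssim\rho\|q'\|_k+\frac{b^{1/k-\gamma}}{Z(n_c)}\|q'\|_1\lesssim\rho b^{1/k}\lesssim1 .
$$
Here we used $\|q'\|_k^k\le\|q'\|_1$, the bound $Z(b)\ge b^{1-\gamma}$, and (11).

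Thus $\iota(V;q)\lesssim1+np^k/M$. Lemma 3 gives $\mathcal R_{\rm ad}(p)\gtrsim1/(M+np^k)$, as required.

Finally, $b\lesssim n^{1-1/k}$ in every case. So $np^k\to\infty$ implies $pn/b\to\infty$, which proves the statement about consistency. ∎

### Theorem 4

Call $t+\mathsf D_Y$ the *gain* of $(t,Q)$, and call $\mathsf D_X+k(t+\mathsf D_{Y|X})$ its *cost*.

Both can be scaled by any $\lambda\in[0,1]$ while preserving $Q_X=P$. Replace $t$ by $\lambda t$, and with probability $1-\lambda$ use a new value of $U$ under which $X\sim P$ and $Y\sim\Gamma_{X\cdot}$. Below, $P(x)$ abbreviates $P^{\otimes L}(x)$ when $x$ is a profile.

*Sufficiency.* Let $\alpha<\alpha^*$. By scaling, there is a pair $(t,Q)$ with $Q_X=P$, cost strictly below $R$, and gain strictly above some $\alpha'>\alpha$. Fix a small $\delta>0$, and write $Q$ also for $Q^{\otimes L}$.

For each sequence $u$ of positive probability, define
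$$
q^u_y=e^{-Lt}\,\mathbb I\Big(Q(y\mid u)\ge e^{L(\mathsf D_Y-\delta)}P(y)\Big).
$$
Markov's inequality gives $\langle\mu,q^u\rangle\le2e^{-L(t+\mathsf D_Y-\delta)}$. For large $L$, this is at most $p':=e^{-\alpha'L}$.

Call $(u,x,y)$ *typical* if
$$
\frac1L\log\frac{Q(x\mid u)}{P(x)},\qquad
\frac1L\log\frac{Q(y\mid u)}{P(y)},\qquad
\frac1L\log\frac{Q(y\mid x,u)}{W_{xy}}
$$
are within $\delta$ of $\mathsf D_X$, $\mathsf D_Y$ and $\mathsf D_{Y|X}$, respectively. Call $(u,x)$ *good* if $Q(\text{typical}\mid u,x)\ge\frac12$. By the law of large numbers, $Q(\text{good})\to1$. Every good pair satisfies
$$
(Wq^u)_x\ge\tfrac12e^{-L(t+\mathsf D_{Y|X}+\delta)},
\qquad
P(x)\ge e^{-L(\mathsf D_X+\delta)}Q(x\mid u).
$$

Let $\mu(V)\ge\varepsilon$. Since $Q_X=P$, we have $Q(x\in V)\ge\varepsilon/2$. For large $L$, some $u$ therefore has $Q(x\in V,\ \text{good}\mid u)\ge\varepsilon/4$. For this $u$,
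$$
\iota(V;q^u)\ge\frac{\varepsilon n}{2^{k+3}}\exp\big(-L(\text{cost}+(k+1)\delta)\big).
$$
For small enough $\delta$, this diverges uniformly in $V$. Thus $\Lambda(p',\varepsilon)\to\infty$ for every $\varepsilon$. Theorem 2, with $K=\lfloor p/p'\rfloor\to\infty$, gives $\mathcal R(p)\to0$.

*Necessity.* Let $V$ contain the profiles whose empirical distribution is within $L^{-1/3}$ of $P$. Then $\mu(V)\to1$. Suppose that, for infinitely many $L$, some $q\in\mathcal Q_p$ has $\iota(V;q)\ge1$. We show that $\alpha\le\alpha^*$.

Put $r=Wq$ and $Z=\sum_{x\in V}P(x)r_x^k\ge1/(2n)$. Define a law on pairs of profiles $(\mathbf X,\mathbf Y)$ by
$$
\bar Q(x,y)=\frac{\mathbb I(x\in V)P(x)r_x^k}{Z}\cdot\frac{W_{xy}q_y}{r_x},
$$
with value zero when $r_x=0$. Set $t=-\frac1L\mathbb E_{\bar Q}\log q_{\mathbf Y}\ge0$.

Let $\mathsf K_{XY}$ be the divergence of $\bar Q$ from $P(x)W_{xy}$. Let $\mathsf K_X$ and $\mathsf K_Y$ be the divergences of its marginals from $P^{\otimes L}$. Direct calculation gives
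$$
\mathsf K_X=k\,\mathbb E\log r_{\mathbf X}-\log Z,\qquad
\mathsf K_{XY}=(k-1)\,\mathbb E\log r_{\mathbf X}-\log Z-Lt .
$$
Jensen's inequality gives $\mathbb E\log q_{\mathbf Y}-\mathsf K_Y\le\log\sum_yP(y)q_y\le\log(2p)$. Consequently,
$$
k\mathsf K_{XY}-(k-1)\mathsf K_X+kLt\le\log(2n),
\qquad
\mathsf K_Y+Lt\ge\log\frac1{2p}.
\tag{12}
$$

Choose a coordinate $j$ uniformly from $[L]$. Set $U=(j,\mathbf X_{<j},\mathbf Y_{<j})$ and $(X,Y)=(\mathbf X_j,\mathbf Y_j)$. The chain rule and convexity of divergence give
$$
\mathsf K_{XY}=L(\mathsf D_X+\mathsf D_{Y|X}),\qquad \mathsf K_X\le L\mathsf D_X,\qquad \mathsf K_Y\le L\mathsf D_Y .
$$
By (12), the resulting pair $(t,Q)$ has cost at most $R+o(1)$ and gain at least $\alpha-o(1)$.

The definition of $V$ gives $Q_X=P+o(1)$. Since $P$ has full support, we can write $P=(1-\eta)Q_X+\eta P'$ for a distribution $P'$ and some $\eta\to0$. Add a new value of $U$, of probability $\eta$, under which $X\sim P'$ and $Y\sim\Gamma_{X\cdot}$. This restores $Q_X=P$. It adds at most $\eta\log(1/\min P)$ to the cost and retains at least a $1-\eta$ share of the gain.

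Scaling by $1-o(1)$ now makes the pair feasible in (3). Hence $\alpha\le\alpha^*$.

If $\alpha>\alpha^*$, it follows that $\iota(V;q)<1$ for all $q\in\mathcal Q_p$ and all large $L$. Lemma 3 with $M=1$ gives $\liminf\mathcal R_{\rm ad}(p)>0$.

*Bounds on $\alpha^*$.* A constant $U$, with $X\sim P$, $Y\sim\Gamma_{X\cdot}$ and $t=R/k$, gives $\alpha^*\ge R/k$. If $\mathsf I=0$, every row of $\Gamma$ equals $P$. Convexity then gives $\mathsf D_Y\le\mathsf D_{Y|X}$ for every $Q$, so $\alpha^*=R/k$.

For the other two claims, keep $X\sim P$ and $Y\sim\Gamma_{X\cdot}$, and write $\mathsf H$ for entropy. Let $U$ reveal $Y$ with a small probability $\lambda>0$, and reveal nothing otherwise. Then
$$
\mathsf D_X=\lambda\mathsf I,\qquad \mathsf D_{Y|X}=\lambda\mathsf H(Y\mid X),\qquad \mathsf D_Y=\lambda\mathsf H(Y).
$$
Choosing $t\ge0$ so that the cost equals $R$ gives gain $R/k+\lambda(1-1/k)\mathsf I$. This exceeds $R/k$ when $\mathsf I>0$ and $\beta\ge2$.

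Finally, take $U=X$ and $t=0$. The gain is $\mathsf I$ and the cost is $\mathsf H(X)$. Every profile is populated, so $\mathsf H(X)\le\log|\mathcal X|\le R$. Therefore $\alpha^*\ge\mathsf I$. ∎
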